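# Good deal measurement by least squares: A short proof of the duality theorem

Claude

*Autonomous unpublished manuscript*

**A.M.S.** 91G10, 91G20, 90C46.

**J.E.L.** G11, G13.

**Key-words** Risk measure; Good deal size; Duality; Nearest point.

**Abstract.** Balbás, Garrido and Okhrati measure the size of a good deal by a concave maximization problem. Their main theorem gives a linear dual with the same value, along with complementary slackness conditions. We prove this theorem under their standing hypotheses: a coherent risk measure on $L^2$ represented by a weakly compact convex set of densities, a riskless asset, and strictly positive prices. The dual constraints are written as one equation, which is solved in the least squares sense. A non-zero residual would be a portfolio beating the primal supremum, so the residual vanishes. The same argument covers finitely many non-negative securities and complete pricing models, and it uses no minimax theorem or multiplier rule. It also shows that their additional assumption for pricing models is equivalent to the finiteness of the good deal size.

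## 1 Introduction

A risk measure $\rho$ and a pricing rule $\Pi$ admit a good deal ($GD$) if portfolios of non-positive price can have arbitrarily negative risk. Balbás, Garrido and Okhrati (2016), henceforth BGO, define the $GD$ size $\tilde N$ as the supremum of $-\rho$ over those portfolios of non-positive price whose short side is worth at most one dollar. Their main theorem identifies $\tilde N$ with the value of a linear problem and characterizes the optimal pairs. It is stated twice, as Theorem 8 for market quotations and as Theorem 13 for pricing models, and their results on fair prices and on the $CVaR$ rest on it. All our references are to the 2016 working paper, a journal version of which appeared in 2019.

BGO leave the proof to the methods of Balbás and Balbás (2009) and Balbás *et al.* (2010*a*). In that line of work (see also Balbás *et al.*, 2010*b*), the risk measure is replaced by one constraint for each element of its sub-gradient. Lagrangian duality in Banach spaces gives a multiplier which is a measure on the sub-gradient, and a mean value theorem turns this measure back into a density. A second natural route is to invoke an infinite-dimensional minimax theorem (Sion, 1958) and then solve the inner linear problem. Andrews and Sarkar (2026) treat a finite-dimensional arbitrage measure in this way. That route is brief only because the minimax theorem carries the difficulty.

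The proof below needs neither of these theories. It consists of one algebraic identity and one nearest point in the space of portfolios. The equality of values and the existence of a dual solution come out of the same step, with no constraint qualification, no inner problem and no approximation of the optimal value.

The tool is classical. Nearest points are the usual way to separate convex sets, and they were so used by von Neumann and Morgenstern (1944). Lewis (2020), among others, uses one to exhibit an arbitrage portfolio. The closest results are those of Cherny (2006) and Herdegen and Khan (2022), who characterize the absence of good deals by separation, which corresponds to the case $\tilde N=0$. Quantitative dualities for other indices appear in Bernardo and Ledoit (2000), Biagini and Pınar (2013) and Acciaio *et al.* (2022). Reading complementary slackness off the duality gap is standard in linear programming. Our contribution is the choice of the set (7) below, whose point of least norm settles the theorem directly. We do not know of an earlier proof of the BGO theorem along these lines.

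The paper is organized as follows. Section 2 fixes the framework. Section 3 proves the duality theorem, writes out its two versions, and shortens the proof of BGO's Theorem 19 on the $CVaR$. Section 4 draws two financial consequences, and Section 5 concludes. No result of BGO is used.

## 2 Preliminaries and Notations

Let $L^2=L^2(\Omega,\mathcal F,\mathbb P)$, and let $\rho:L^2\to\mathbb R$ be a risk measure with sub-gradient
$$\Delta_\rho=\{z\in L^2;\ -\mathbb E(yz)\le\rho(y)\ \ \forall y\in L^2\}.$$
The following is part of the standing hypotheses (1)–(4) of BGO, and it is in force throughout.

**Assumption 1** *$\Delta_\rho$ is non-empty, convex and weakly compact, its elements satisfy $z\ge0$ and $\mathbb E(z)=1$, and*
$$-\rho(y)=\min\{\mathbb E(yz);\ z\in\Delta_\rho\},\qquad y\in L^2.\tag{1}$$

Given a linear pricing rule $\Pi$, the couple $(\rho,\Pi)$ is called *non-compatible* if there are marketed pay-offs $y_n$ with $\Pi(y_n)\le0$ and $\rho(y_n)\to-\infty$.

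One notation will serve for both kinds of market. Let $H$ be the real $L^2$ space of some measure, with inner product $\langle\cdot,\cdot\rangle$. Later $H$ will be $\mathbb R^{m+1}$ or $L^2$. Relations between functions hold almost everywhere, and $h^\pm=\max\{\pm h,0\}$. We are given:

- a price $p\in H$ with $p>0$;
- a non-empty, convex and weakly compact set $D\subset H$ of non-negative functions;
- a riskless asset $e\in H$, with $e\ge0$ and $\langle e,p\rangle=\langle e,z\rangle=1$ for all $z\in D$.

Put $U(h)=\min\{\langle h,z\rangle;\ z\in D\}$. The primal problem, in the variable $(x,y)\in H\times H$, is
$$\text{Max}\ U(x-y)\quad\begin{cases}\langle p,y\rangle\le1\\ \langle p,x-y\rangle\le0\\ x,y\ge0.\end{cases}\tag{2}$$
Its supremum is denoted by $\tilde N$. Since $(0,0)$ is feasible, $\tilde N\in[0,\infty]$. The dual problem, in the variable $(\lambda,\mu,z)\in\mathbb R\times\mathbb R\times H$, is
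$$\text{Min}\ \lambda\quad\begin{cases}(\mu-\lambda)p\le z\le\mu p\\ \lambda\ge0,\ \mu\ge0,\ z\in D.\end{cases}\tag{3}$$
A problem is *solvable* if it attains its optimal value.

We use two textbook facts. Bounded, closed and convex subsets of $H$ are weakly compact, and the sum of a weakly compact set and a weakly closed set is weakly closed. We also use the nearest point property, whose usual proof is included for completeness.

**Proposition 1** *A non-empty, closed and convex set $C\subset H$ has an element $h$ of least norm, and $\langle h,c\rangle\ge\|h\|^2$ for every $c\in C$.*

**Proof.** Let $d=\inf_{c\in C}\|c\|$ and take $c_n\in C$ with $\|c_n\|\to d$. Midpoints lie in $C$, so the parallelogram law gives $\|c_n-c_k\|^2\le2\|c_n\|^2+2\|c_k\|^2-4d^2\to0$. The limit $h$ belongs to $C$ and has norm $d$. Now expand $\|h+t(c-h)\|^2\ge\|h\|^2$ for $0<t\le1$, divide by $t$ and let $t\to0$. □

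## 3 Duality for the good deal size

### 3.1 The main theorem

**Theorem 2** *a) Problem (3) is feasible if and only if $\tilde N<\infty$. In that case it is solvable and its optimal value is $\tilde N$.*

*b) Let $(x,y)$ be (2)-feasible and $(\lambda,\mu,z)$ be (3)-feasible. Both are optimal if and only if*
$$\begin{cases}\langle x-y,z'\rangle\ge\langle x-y,z\rangle,\quad\forall z'\in D\\ \lambda(1-\langle p,y\rangle)=0\\ \mu\langle p,x-y\rangle=0\\ x\,(\mu p-z)=0\\ y\,(z-(\mu-\lambda)p)=0.\end{cases}\tag{4}$$

*c) Every solution of (3) satisfies*
$$0\le\mu-\lambda\le1\le\mu.\tag{5}$$
*Hence a) and b) remain true if (5) is added to the constraints of (3), and the factor $\mu$ may then be dropped from the third line of (4).*

**Proof.** *a)* Expanding the right hand side shows that
$$\begin{aligned}\lambda-U(x-y)={}&\big[\langle x-y,z\rangle-U(x-y)\big]+\lambda\big(1-\langle p,y\rangle\big)+\mu\langle p,y-x\rangle\\&+\langle x,\mu p-z\rangle+\langle y,z-(\mu-\lambda)p\rangle.\end{aligned}\tag{6}$$
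At feasible points all five terms are non-negative. Thus $\tilde N\le\lambda$ whenever $(\lambda,\mu,z)$ is (3)-feasible.

Conversely, suppose that $\tilde N<\infty$, put $\lambda=\tilde N$, and consider
$$C_\lambda=\{z+w-\mu p;\ \ z\in D,\ \ 0\le w\le\lambda p,\ \ \mu\in\mathbb R\}.\tag{7}$$
This set is convex and closed, being the sum of two weakly compact convex sets and a line. Let $h$ be its element of least norm. By Proposition 1,
$$\langle h,z+w-\mu p\rangle\ge\|h\|^2$$
for all $z,w,\mu$ as in (7). Since $\mu$ is arbitrary, $\langle h,p\rangle=0$, and we may write $s=\langle p,h^+\rangle=\langle p,h^-\rangle$. Choosing $w=\lambda p\,\mathbf 1_{\{h<0\}}$ and minimizing over $z$ gives
$$U(h)\ge\lambda s+\|h\|^2.\tag{8}$$
If $h\ne0$, then $2s=\langle p,|h|\rangle>0$, and $(h^+/s,h^-/s)$ is (2)-feasible with value $U(h)/s>\lambda=\tilde N$. This is impossible, so $h=0$.

Thus $z+w=\mu p$ for some $z,w,\mu$ as in (7). This gives $(\mu-\lambda)p\le z\le\mu p$, and $\mu\ge0$ because $z\ge0$. Hence $(\tilde N,\mu,z)$ is (3)-feasible, and it is optimal by the first paragraph.

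*b)* By *a)*, both points are optimal exactly when $\lambda=U(x-y)$, that is, when the five terms in (6) vanish. The last two are integrals of non-negative functions, so this is (4).

*c)* Taking the inner product of $(\mu-\lambda)p\le z\le\mu p$ with $e$ gives $\mu-\lambda\le1\le\mu$. Since $z\ge0$, the point $(\mu,\mu,z)$ is feasible too, so optimality gives $\lambda\le\mu$. □

The two versions in BGO are special cases, obtained by naming $H$, $p$, $D$ and $e$.

### 3.2 Market data linked duality

Consider securities $S_0=1,S_1,\dots,S_m\in L^2$ with prices $p_0=1,p_1,\dots,p_m$.

**Assumption 2** *$S_j\ge0$ and $p_j>0$ for every $j$.*

With $j$ running over $0,\dots,m$, the two problems are
$$\text{Max}\ -\rho\Big(\sum_j(x_j-y_j)S_j\Big)\quad\begin{cases}\sum_jp_jy_j\le1\\ \sum_j(x_j-y_j)p_j\le0\\ x_j,y_j\ge0\quad\forall j\end{cases}\tag{9}$$
and
$$\text{Min}\ \lambda\quad\begin{cases}(\mu-\lambda)p_j\le\mathbb E(S_jz)\le\mu p_j\quad\forall j\\ \lambda\ge0,\ \mu\ge0,\ z\in\Delta_\rho.\end{cases}\tag{10}$$

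**Corollary 3** (BGO, Theorem 8 and Corollary 9) *Let Assumptions 1 and 2 hold.*

*a) Problem (10) is bounded and solvable, and it has the same optimal value as (9).*

*b) A (9)-feasible $(x,y)$ and a (10)-feasible $(\lambda,\mu,z)$ are both optimal if and only if*
$$\begin{cases}\sum_j(x_j-y_j)\mathbb E(S_jz')\ge\sum_j(x_j-y_j)\mathbb E(S_jz),&\forall z'\in\Delta_\rho\\ \lambda\big(1-\sum_jp_jy_j\big)=0\\ \mu\sum_j(x_j-y_j)p_j=0\\ x_j\big(\mu p_j-\mathbb E(S_jz)\big)=0,&\forall j\\ y_j\big(\mathbb E(S_jz)-(\mu-\lambda)p_j\big)=0,&\forall j.\end{cases}\tag{11}$$

*c) The same holds if (5) is added to (10) and the factor $\mu$ is dropped from the third line of (11).*

**Proof.** Take $H=\mathbb R^{m+1}$, $p=(p_j)_j$, $e=(1,0,\dots,0)$ and
$$D=\{(\mathbb E(S_jz))_j;\ z\in\Delta_\rho\},$$
which is the "generator" of Cherny (2006). Its elements are non-negative, and it is convex and compact as a weakly continuous linear image of $\Delta_\rho$. By (1), $U(h)=-\rho(\sum_jh_jS_j)$. Thus (2), (3) and (4) become (9), (10) and (11). Problem (10) is feasible, as one sees by taking any $z\in\Delta_\rho$ and $\lambda=\mu=\max_j\mathbb E(S_jz)/p_j$. Theorem 2 applies. □

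### 3.3 Pricing model linked duality

Now every $y\in L^2$ is marketed and $\Pi(y)=\mathbb E(yz_\Pi)$, where $z_\Pi\in L^2$, $z_\Pi>0$ and $\mathbb E(z_\Pi)=1$. The $GD$ size $\tilde N(\rho,\Pi)$ is the supremum in
$$\text{Max}\ -\rho(x-y)\quad\begin{cases}\Pi(y)\le1\\ \Pi(x-y)\le0\\ x,y\in L^2,\ x,y\ge0,\end{cases}\tag{12}$$
and the dual problem is
$$\text{Min}\ \lambda\quad\begin{cases}(\mu-\lambda)z_\Pi\le z\le\mu z_\Pi\\ 0\le\mu-\lambda\le1\le\mu,\ \ z\in\Delta_\rho.\end{cases}\tag{13}$$

**Assumption 3** *There are $\mu\in\mathbb R$ and $z\in\Delta_\rho$ with $z\le\mu z_\Pi$.*

**Corollary 4** (BGO, Theorem 13, with a converse) *Let Assumption 1 hold.*

*a) Under Assumption 3, Problem (13) is feasible and solvable, and its optimal value is $\tilde N(\rho,\Pi)<\infty$. If Assumption 3 fails, then (13) is infeasible and $\tilde N(\rho,\Pi)=\infty$.*

*b) A (12)-feasible $(x,y)$ and a (13)-feasible $(\lambda,\mu,z)$ are both optimal if and only if*
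$$\begin{cases}\mathbb E((x-y)z')\ge\mathbb E((x-y)z),\quad\forall z'\in\Delta_\rho\\ \lambda(1-\mathbb E(yz_\Pi))=0\\ \mathbb E((x-y)z_\Pi)=0\\ x\,(\mu z_\Pi-z)=0\\ y\,(z-(\mu-\lambda)z_\Pi)=0.\end{cases}\tag{14}$$

**Proof.** Take $H=L^2$, $p=z_\Pi$, $e=1$ and $D=\Delta_\rho$, so that $U=-\rho$. Then (12) is (2), and (13) is (3) with (5) added. A pair $(\mu,z)$ as in Assumption 3 makes $(\mu,\mu,z)$ feasible for (3), and every feasible point of (3) provides such a pair. Theorem 2 applies. □

### 3.4 Lack of compatibility and the CVaR

We stay in the setting of Section 3.3 and prove the remaining theorem of BGO.

**Assumption 4** *There are no $\beta>0$ and $z\in\Delta_\rho$ with $\beta z_\Pi\le z$.*

For $\alpha\in(0,1)$ write $c=1/(1-\alpha)>1$. The $CVaR_\alpha$ is the risk measure given by (1) with $\Delta_\rho=\{z;\ 0\le z\le c,\ \mathbb E(z)=1\}$ (Rockafellar *et al.*, 2006).

**Theorem 5** (BGO, Theorem 19) *Let Assumptions 1, 3 and 4 hold.*

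*a) $(\rho,\Pi)$ is non-compatible.*

*b) $(\lambda,\mu,z)$ solves (13) if and only if $\lambda=\mu$ and $(\mu,z)$ solves*
$$\text{Min}\ \mu\quad\begin{cases}z\le\mu z_\Pi\\ \mu\ge1,\ z\in\Delta_\rho.\end{cases}\tag{15}$$
*This problem is solvable, with optimal value $\tilde N(\rho,\Pi)\in[1,\infty)$.*

*c) If some solution of (15) has $z>0$, then (12) is not solvable.*

*d) Let $\rho=CVaR_\alpha$. A (15)-feasible pair $(\mu,z)$ is optimal if and only if*
$$z=\min\{\mu z_\Pi,c\}.\tag{16}$$
*In particular, the optimal $z$ is strictly positive and (12) is not solvable.*

*e) Let $\rho=CVaR_\alpha$. A pair $(\mu,z)\in[1,\infty)\times L^2$ solves (15) if and only if (16) holds and*
$$\mathbb E\big(\min\{\mu z_\Pi,c\}\big)=1.\tag{17}$$

**Proof.** *a)* and *b)* By Assumption 4, the feasible points of (13) are exactly the triples $(\mu,\mu,z)$ with $(\mu,z)$ feasible for (15). So *b)* follows from Corollary 4*a*. In particular, some (12)-feasible pair has $\rho(x-y)<0$, and the pay-offs $n(x-y)$ prove *a)*.

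*c)* Let $(x,y)$ solve (12). Since $\lambda=\mu$ and $z>0$, the last line of (14) gives $y=0$. The second line then gives $\lambda=0$, contradicting $\lambda\ge1$.

*d)* and *e)* The function $f(\mu)=\mathbb E(\min\{\mu z_\Pi,c\})$ is continuous, concave and non-decreasing on $[1,\infty)$, with $f(1)\le1$ and limit $c>1$. It therefore equals $1$ at some $\mu_0$. This point is unique, because a concave non-decreasing function which repeats a value stays constant from there on. With $z_0=\min\{\mu_0z_\Pi,c\}$, the pair $(\mu_0,z_0)$ is (15)-feasible.

Every feasible $(\mu,z)$ satisfies $z\le\min\{\mu z_\Pi,c\}$. Taking expectations gives $f(\mu)\ge1$, so $\mu\ge\mu_0$. If $\mu=\mu_0$, then $z\le z_0$ and both have mean one, so $z=z_0$. Thus $(\mu_0,z_0)$ is the only solution, which is *e)*. For a feasible pair, (16) implies (17). Together with *c)* and $z_0>0$, this gives *d)*. □

## 4 Some financial implications

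We return to the notation of Section 2, so both kinds of market are covered.

### 4.1 Construction of good deals

**Remark 6** The derivation of (8) is valid for every finite $\lambda\ge0$. If $0\le\lambda<\tilde N$, then $0\notin C_\lambda$, since otherwise (3) would have a feasible point of value $\lambda$. The element $h$ of least norm is then non-zero, and the portfolio $h/s$ has price zero, a short side worth one dollar, and
$$U(h/s)\ge\lambda+\|h\|^2/s>\lambda.$$
Hence, if $\tilde N>0$, letting $\lambda$ increase to $\tilde N$ yields a maximizing sequence for (2). This applies in the situation of Theorem 5*d*, where no optimal portfolio exists. □

### 4.2 Minimum price modification

Let $q\in H$ be another price, with $q>0$ and $\langle e,q\rangle=1$. By Theorem 2*a* and (5), applied to $q$, its $GD$ size is zero if and only if $q\in D$. For $z\in D$, the relative modification caused by replacing $p$ with $z$ is
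$$\sigma(z)=\sup\{\langle x-y,z\rangle;\ x,y\ge0,\ \langle p,x\rangle=\langle p,y\rangle=1\}.$$

**Corollary 7** *Suppose that $\tilde N<\infty$. Then $\sigma(z)\ge\tilde N$ for every $z\in D$, with equality if and only if $z$ is the third component of a solution of (3).*

**Proof.** Let $A$ and $B$ be the supremum and the infimum of $\langle x,z\rangle$ over $x\ge0$ with $\langle p,x\rangle=1$. Then $0\le B<\infty$ and $\sigma(z)=A-B$. If $(\lambda,\mu,z)$ is (3)-feasible, then $\mu-\lambda\le B\le A\le\mu$, so $\sigma(z)\le\lambda$.

Conversely, let $A<\infty$. By scaling, $\langle x,Ap-z\rangle\ge0$ and $\langle x,z-Bp\rangle\ge0$ for all $x\ge0$. Hence $Bp\le z\le Ap$, and $(\sigma(z),A,z)$ is (3)-feasible.

So $\sigma(z)$ is the least $\lambda$ which is feasible together with $z$, and it is $\infty$ if there is none. The claim follows from Theorem 2*a*. □

**Remark 8** For pricing models, Corollary 17*c* of BGO gives $\sigma(z)\le\tilde N$ at a strictly positive dual solution, with equality if the primal problem is solvable. Corollary 7 removes this proviso. In particular, for the $CVaR$ under the hypotheses of Theorem 5, $\tilde N(\rho,\Pi)$ is exactly the minimum relative price modification. □

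## 5 Conclusion

The dual constraints for the $GD$ size amount to the equation $z+w=\mu p$, with $z\in D$ and $0\le w\le\lambda p$. If this equation has no solution, its least squares residual is a zero-price portfolio whose primal value, per dollar sold, exceeds $\lambda$. When $\tilde N$ is finite, taking $\lambda=\tilde N$ produces a dual solution, and identity (6) supplies the optimality conditions. This proves the BGO duality theorem under its original hypotheses, for market quotations and complete pricing models at once.

## References

Acciaio, B., J. Backhoff-Veraguas and G. Pammer (2022). Quantitative fundamental theorem of asset pricing. arXiv:2209.15037.

Andrews, I. and S. Sarkar (2026). Dutch books for language models. arXiv:2609.02797.

Balbás, A. and R. Balbás (2009). Compatibility between pricing rules and risk measures: The CCVaR. *RACSAM*, 103, 251–264.

Balbás, A., R. Balbás and J. Garrido (2010*a*). Extending pricing rules with general risk functions. *European Journal of Operational Research*, 201, 23–33.

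Balbás, A., B. Balbás and R. Balbás (2010*b*). Minimizing measures of risk by saddle point conditions. *Journal of Computational and Applied Mathematics*, 234, 2924–2931.

Balbás, A., J. Garrido and R. Okhrati (2016). Good deal measurement in asset pricing: Actuarial and financial implications. Working Paper 16-04, Universidad Carlos III de Madrid. Journal version: Good deal indices in asset pricing: Actuarial and financial implications. *International Transactions in Operational Research*, 26 (2019), 1475–1503.

Bernardo, A.E. and O. Ledoit (2000). Gain, loss, and asset pricing. *Journal of Political Economy*, 108, 144–172.

Biagini, S. and M.Ç. Pınar (2013). The best gain-loss ratio is a poor performance measure. *SIAM Journal on Financial Mathematics*, 4, 228–242.

Cherny, A.S. (2006). Pricing with coherent risk. arXiv:math/0605049.

Herdegen, M. and N. Khan (2022). Mean-$\rho$ portfolio selection and $\rho$-arbitrage for coherent risk measures. *Mathematical Finance*, 32, 226–272.

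Lewis, K.A. (2020). Efficient portfolios. arXiv:2009.10852.

Rockafellar, R.T., S. Uryasev and M. Zabarankin (2006). Generalized deviations in risk analysis. *Finance and Stochastics*, 10, 51–74.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

von Neumann, J. and O. Morgenstern (1944). *Theory of games and economic behavior*. Princeton University Press.
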